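# A Proper Score That Characterizes Coherent Imprecise Forecasts, Outside a Null Set of Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Seidenfeld, Schervish and Kadane asked whether one theory of scoring can both characterize coherence for imprecise probabilities, called-off forecasts included, and elicit them. For any countable family of bounded variables and nonempty conditioning events, we construct real-valued, strictly proper scoring rules, one for each lower forecast, with the following property. Under their sum, a forecast set whose values avoid the Liouville numbers, a null set, is undominated if and only if it is coherent in the sense of Williams and Walley. Each rule, used by itself, elicits the corresponding lower prevision under Γ-*Maximin*. The rules are discontinuous and depend on the family, and rival forecasts are not randomized.

A lexicographic variant characterizes coherence at all forecast values. Applied tier by tier, it elicits every belief whose lower previsions avoid a prescribed countable dense set. We prove that, in general, scores additive over lower forecasts cannot dispense with exceptions, and that in the real-valued theory the dominating rivals cannot all be coherent.

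**Keywords.** Called-off forecasts, coherence, dominance, Γ-*Maximin*, lower previsions, proper scoring rules.

## 1. Introduction

De Finetti [2] gave two foundations for subjective probability. Prices are *coherent*₁ when no Book can be made against them. Forecasts are *coherent*₂ when no rival forecasts have a uniformly smaller total Brier score. The two criteria select the same numbers, and the second has the advantage that its score also rewards candor. Each forecast is scored separately, yet the laws connecting different forecasts emerge from dominance for the sum. For events, other continuous strictly proper rules give the same result [10, 14].

The theory of imprecise probabilities (IP), as developed by Williams [22] and Walley [21], generalizes the first criterion. Seidenfeld, Schervish and Kadane [19] began the search for a generalization of the second. They proposed a dominance criterion relative to a model class and an ordering by determinacy. They also showed that no continuous real-valued score elicits an interval, although a lexicographic score does. Their dominance criterion and their elicitation use different scores. They asked for a unified theory, one that also covers forecasts called off on any nonempty event [19, Section 5, question 2].

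Much of the later work strengthens the negative result [1, 6, 18]. There are positive results on elicitation [3, 17, 20], but these do not characterize coherence by dominance. Konek [5] studies admissibility with a score that is chosen to suit the IP model. Petturiti and Vantaggi [9] characterize belief functions by dominance, using sets of states as outcomes. We know of no earlier additive score, evaluated at ordinary states, whose undominated forecasts are the coherent lower previsions.

Here we construct such a score, subject to exceptions that we show to be necessary in general. Section 2 fixes the definitions. Section 3 treats real-valued scores. It proves the equivalence of the two criteria for forecasts with values in any prescribed dense meagre set, and such a set may have full Lebesgue measure. For finite spaces, it also identifies all the coherence criteria obtainable in this way. Section 4 treats the lexicographic question as it was posed, for scores additive over lower forecasts. The answer is affirmative if countably many belief values are excepted, and negative in general if none is. Section 5 lists open questions.

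## 2. Two criteria of coherence for lower forecasts

**2.1 IP-coherence₁ and IP-coherence₂.** Let $\Omega$ be any nonempty set, and identify events with their indicators. Let $I$ be finite or countable. For each $i\in I$ fix a nonempty event $B_i$ and a bounded variable $X_i$ that is not constant on $B_i$. Rescale $X_i$ so that its infimum on $B_i$ is 0 and its supremum there is 1.

A *forecast set* is a point $x\in[0,1]^I$. Here $x_i$ is a lower forecast for $X_i$, called off unless $B_i$ obtains. Interval forecasts are covered by including both $X$ and $1-X$ in the family.

Let $c\in\mathbb R^I$ be a vector of stakes with finite support $J(c)$, and let $a$ be a vector of prices. Put
$$G(c,a)=\sum_{i\in J(c)}c_iB_i(X_i-a_i),\qquad B(c)=\bigcup_{i\in J(c)}B_i .$$
This is the gain to a gambler who buys when $c_i>0$ and sells when $c_i<0$. A nonzero $c$ is a *book at* $a$ if $G(c,a)$ has a positive infimum on $B(c)$. Call $c$ *1-sided* if it has at most one positive coordinate.

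*Definition*: A forecast set $x$ is *IP-coherent*₁ if there is no 1-sided book at $x$.

This is Williams' criterion, in the formulation of [8], with trades in the same variable netted. It constrains forecasts given null events. When every $B_i=\Omega$ it is Walley's criterion, which holds exactly when $x$ is the lower envelope of the expectations from a set of finitely additive probabilities [21, Section 3.3].

A scoring rule $g_i(r,z)$ gives the loss for report $r$ when $X_i=z$. The total score is
$$S(x,\omega)=\sum_{i\in I}B_i(\omega)\,g_i(x_i,X_i(\omega)).$$

*Definition*: A rival $y\ne x$ *dominates* $x$ if $S(x,\cdot)-S(y,\cdot)$ has a positive infimum on $\bigcup\{B_i:y_i\ne x_i\}$. A forecast set is *IP-coherent*₂ if no rival dominates it. It is *strongly undominated* if every rival has a strictly greater score in some state.

Outside that union the two scores agree. For unconditional forecasts this is de Finetti's uniform dominance. See [4] for a related treatment of determinate forecasts given null events. The definition uses no model class and no index of determinacy.

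**2.2 Incentive compatibility.** A forecaster's opinion is a set $\mathcal P$ of finitely additive full conditional expectations. We assume that each lower prevision
$$p_i=\min_{P\in\mathcal P}P(X_i\mid B_i)$$
is attained. We use the two decision rules of [19].

- Γ-*Maximin* selects the options with the least upper expected loss.
- **E**-*admissibility followed by* Γ-*Maximin* first retains the options that minimize expected loss for some $P\in\mathcal P$, and then applies Γ-*Maximin*.

A called-off score is assessed conditional on its not being called off. Say that $g_i$ *elicits the lower prevision* if, for each $\mathcal P$, both decision rules select only the report $p_i$. For singleton $\mathcal P$ this is ordinary strict propriety.

Our rivals are forecast sets, not lotteries over forecast sets. This matters for discontinuous rules. The minimax argument that extends de Finetti's equivalence to those rules [14] assumes that mixed strategies are available, as stated in [15]. That proviso is absent from the summary in [19, Proposition 2.2], but it is needed.

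*Example 1*: Score a forecast for $E$ by the strictly proper rule $(r-E)^2+10\cdot1_{\{r>.4\}}(.4-E)$, and score a forecast for $E^c$ by Brier score. The pair $(.4,.3)$ is undominated. A rival with $y_1>.4$ does worse when $E$ fails. A rival with $y_1\le.4$ and $y_2\ge.3$ does no better when $E$ obtains. Any other rival has greater expected loss when $P(E)=.5$. ◊

Pruss [11] determines when gaps in the range of a score prevent domination by a probability. Our task is to place the gaps so that they protect the IP-coherent₁ forecasts and expose the others.

## 3. IP-coherence₂ with a real-valued additive score

A set is *meagre* if it is a countable union of nowhere dense sets, and *comeagre* if its complement is meagre. The non-Liouville numbers form a dense meagre set. It contains every algebraic number, and its complement has Lebesgue measure zero and even Hausdorff dimension zero [7, Chapter 2].

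***Proposition 1***: Fix a family $\{(X_i,B_i):i\in I\}$ as in Section 2 and a dense meagre set $D\subset[0,1]$. There are bounded real-valued rules $g_i$, continuous in the report at each point of $D$ and with uniformly convergent total score, such that:

(*1.1*) Each $g_i$ elicits the lower prevision. In particular, each is strictly proper.

(*1.2*) Every IP-coherent₁ $x\in[0,1]^I$ is strongly undominated.

(*1.3*) Every IP-incoherent₁ $x\in D^I$ is dominated by some $y\in D^I$ that changes only finitely many forecasts.

Hence IP-coherence₁ and IP-coherence₂ are equivalent on $D^I$.

Arranged in lexicographic tiers, as in [19], the $g_i$ elicit the whole forecast set. Added together, they characterize coherence. By contrast, adding the tiers used in [19] makes the candid forecast $[0,1]$ a dominated one [19, Example 6]. We do not claim that Γ-*Maximin* applied to the sum elicits the forecast set.

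The next result determines what such dominance arguments can establish on a finite space.

***Proposition 2***: Let $\Omega$ be finite. Consider unconditional forecasts for nonempty proper subsets $E_1,\dots,E_m$ of $\Omega$ that include all the singletons. Let $\Pi\subset[0,1]^m$ consist of the forecast sets given by single probabilities, and let $D\subset(0,1)$ be dense and meagre. For $A\subset D^m$ the following are equivalent:

(*2.1*) There are real-valued strictly proper rules, continuous at each point of $D$, under whose sum $A$ is the set of undominated members of $D^m$.

(*2.2*) $A=C\cap D^m$ for some closed set $C$ with $\Pi\subset C\subset[0,1]^m$.

For instance, $C$ may be the class of belief functions, or of 2-monotone lower probabilities.

Two natural improvements of *Proposition* 1 are impossible. Both fail already for lower forecasts of three atoms. There IP-coherence₁ means $x_1+x_2+x_3\le1$, which is the ε-contamination class.

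***Proposition 3***: Score lower forecasts for the atoms of a three-state space by the sum of three real-valued strictly proper rules. Suppose that a dense subset of the IP-coherent₁ forecast sets is undominated. Then:

(*3.1*) There is a nonempty open set of IP-incoherent₁ forecast sets, none of which is dominated by an IP-coherent₁ rival.

(*3.2*) For every comeagre $D\subset[0,1]$, some IP-incoherent₁ $x\in D^3$ is undominated.

**3.1 Proof of *Proposition* 1.** We build each rule from all-or-nothing trades at threshold prices, as in Schervish's representation [13]. The trades are grouped into blocks of rapidly decreasing weight. Within a block, the only change that avoids a loss will be a 1-sided book.

A *pattern* of $c$ is a vector $d$ with each $d_i\in\{-|c_i|,0,|c_i|\}$. Say that $d$ *loses* at $a$ if $G(d,a)(\omega)<0$ for some $\omega$. Say that $c'$ *conforms* to $c$ if each nonzero $c'_i$ has the sign of $c_i$.

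*Definition*: A *test* is a pair $(c,a)$, with prices in $(0,1)$, such that $c$ is a book at $a$ and every other nonzero pattern of $c$ loses at $a$.

For fixed $c$, being a test is an open condition on $a$.

*Example 2*: Let $E$ and $F$ be nonempty, disjoint and not exhaustive. Sell one unit of each at $.3$, and buy one unit of $E\cup F$ at $.5$. The gain is $.1$ in every state. Each of the other 25 nonzero patterns loses, so this is a test. It is directed against lower forecasts that violate superadditivity. ◊

*Lemma 1*: Suppose that $c$ is a book at every point of a nonempty open set $U\subset(0,1)^{J(c)}$. Then there is a test $(c',a)$ with $a\in U$ and $c'$ conforming to $c$.

*Proof*: We use the minimal-support argument familiar from the theory of elementary vectors [12]. Fix $a^\circ\in U$. Among the nonzero vectors $c'$ that conform to $c$ and satisfy $G(c',a^\circ)\ge0$ everywhere, choose one with minimal support.

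Suppose that a pattern $d\notin\{0,c',-c'\}$ of $c'$ does not lose at $a^\circ$. If no coordinate of $d$ is opposite in sign to that of $c'$, then $d$ contradicts minimality. Otherwise $c'+d$ does. So all these patterns lose.

Set $a_i=a_i^\circ-\delta\operatorname{sign}(c'_i)$. For small $\delta>0$ we have $a\in U$, and those finitely many patterns still lose. On $B(c')$,
$$G(c',a)\ge\delta\min_{i\in J(c')}|c'_i|.$$
Thus $c'$ is a book and $-c'$ loses. □

A *quote* is a pair $(e_i,a)$, where $e_i$ is the $i$th unit vector and $0<a<1$. Both of its nonzero patterns lose. A *schedule* is a sequence of quotes and tests $(c^k,a^k)$, scaled so that $\sum_i|c_i^k|=1$.

At item $k$, assign to the forecast set $x$ the *holding* $h^k(x)$ with coordinates
$$h_i^k(x)=|c_i^k|\,1_{\{x_i>a_i^k\}}\quad\text{for }i\in J(c^k), \tag{1}$$
and zero elsewhere. Put $T_k(x)=-G(h^k(x),a^k)$. Then
$$T_k(x)-T_k(y)=G(h^k(y)-h^k(x),a^k),$$
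and $h^k(y)-h^k(x)$ is a pattern of $c^k$.

*Lemma 2*: Every schedule has summable weights $w_k>0$ such that $S=\sum_kw_kT_k$ has the following property. Let $k$ be the first index at which $d=h^k(y)-h^k(x)$ is nonzero. If item $k$ is a test and $d=c^k$, then $S(x)-S(y)$ has a positive infimum on $B(c^k)$. Otherwise $S(x,\omega)<S(y,\omega)$ for some $\omega$.

*Proof*: Choose $\mu_k\in(0,1]$ so that every losing pattern of item $k$ has gain at most $-\mu_k$ somewhere. For a test, require also that $G(c^k,a^k)\ge\mu_k$ on $B(c^k)$. Let $w_1=1$ and $w_{k+1}=\mu_kw_k/4$.

Every pattern has gain at most 1 in absolute value. So the items after $k$ contribute at most $\mu_kw_k/3$ in absolute value to $S(x)-S(y)$. The items before $k$ contribute nothing. □

It remains to ensure that an incoherent forecaster can cross the prices of some test without crossing any earlier price. Since $D$ is meagre, there are dense open sets $U_1\supset U_2\supset\cdots$ in $(0,1)$ whose intersection $L$ misses $D$. By Baire's theorem, $L$ is dense. All our prices will lie in $L$.

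A *window* is a pair $(c,Q)$ with $Q=\prod_{i\in J(c)}Q_i$, where each $Q_i$ is a nonempty interval, open in $[0,1]$, whose *front* lies in $L$. The front of an interval in coordinate $i$ is its right endpoint if $c_i>0$, and its left endpoint if $c_i<0$.

*Lemma 3*: Let $(c,Q)$ be a window. Let $\mathcal T$ be a class of tests conforming to $c$, whose price vectors lie in $Q\cap L^{J(c)}$ and are dense in $Q$. Fix $n$ and a finite schedule with prices in $L$. One can append finitely many tests from $\mathcal T$ so that the following holds for every continuation of the schedule.

Whenever $x_i\in Q_i\setminus U_n$ for all $i\in J(c)$, the forecast set $x$ is dominated under the score of *Lemma* 2. The rival changes only coordinates in $J(c)$, and moves them toward their fronts, to points of $D\cap Q_i$.

*Proof*: Delete from $Q_i$ the prices already used for coordinate $i$. This leaves finitely many intervals, each with its front in $L\subset U_n$. Choose $\delta>0$ smaller than all their lengths, and so small that every point within $\delta$ of one of these fronts lies in $U_n$.

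List the products of these intervals as $Z_1,\dots,Z_M$. For $s=1,\dots,M$ in order, append a test from $\mathcal T$ with price vector $a\in Z_s$. Choose it so that each $a_i$ lies at a distance strictly between $(s-1)\delta/M$ and $s\delta/M$ from its front.

Take $x$ as in the statement. Its coordinates in $J(c)$ determine a point of some $Z_s$, and each is more than $\delta$ from its front. For each $i$ in the support of the $s$th new test, choose $y_i\in D$ just beyond $a_i$, but still more than $(s-1)\delta/M$ from the front. Leave the other coordinates unchanged.

This move crosses no old price and no price of the first $s-1$ new tests. At the $s$th test it changes the holding by exactly that test's stake vector. *Lemma* 2 now gives dominance. □

*The schedule.* Fix a countable dense set $L_0\subset L$. Consider all windows $(c,Q)$ such that $c$ is rational and 1-sided, the endpoints of the $Q_i$ lie in $L_0\cup\{0,1\}$, and $c$ is a book throughout $Q$. List these countably many windows so that each occurs infinitely often. Also list the quotes $(e_i,a)$ with $i\in I$ and $a\in L_0$.

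At stage $n$, append the $n$th quote. Then apply *Lemma* 3 with $U_n$ to the $n$th window. *Lemma* 1 and openness supply the class $\mathcal T$. (If there are no windows, use only quotes.) Every test in the resulting schedule is 1-sided.

With the weights of *Lemma* 2, define
$$g_i(r,z)=\sum_{k:\,i\in J(c^k)}w_k|c_i^k|\,1_{\{r>a_i^k\}}\,(a_i^k-z).$$
The total score is $\sum_kw_kT_k$. All these series converge absolutely and uniformly. Since no price lies in $D$, each $g_i$ is continuous at every point of $D$.

*Proof of* (*1.1*): The function $g_i(r,\cdot)$ is affine and nonincreasing. So the upper expected loss given $B_i$ is $g_i(r,p_i)$. Each term of this sum is minimized by $r=p_i$. If $r\ne p_i$, a quote strictly between them makes the sum strictly larger. The report $p_i$ is also **E**-admissible, since it is optimal for any $P$ that attains $p_i$.

*Proof of* (*1.2*): Let $x$ be IP-coherent₁ and $y\ne x$. Some quote separates them, so there is a first item $k$ at which their holdings differ. Suppose that it is a test and that the difference is $c^k$. Then $x_i\le a_i^k$ where $c_i^k>0$, and $x_i>a_i^k$ where $c_i^k<0$. Hence $G(c^k,x)\ge G(c^k,a^k)$, and $c^k$ is a 1-sided book at $x$. This is impossible. By *Lemma* 2, $y$ has the greater score in some state.

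*Proof of* (*1.3*): Let $c$ be a 1-sided book at $x\in D^I$. A sale at price 0 or a purchase at price 1 never yields a gain, so such trades may be deleted. A nearby rational vector with the same signs is then a book throughout a neighborhood of $x$. Thus $x$ lies in one of the listed windows.

Each of the finitely many relevant $x_i$ lies outside $U_n$ for all large $n$. The window is treated at infinitely many stages, so *Lemma* 3 applies at one of them. □

*Notes*: Result (1.2) allows rivals to change infinitely many forecasts. It requires neither countable additivity nor conglomerability. Compare [16], where countably many coherent called-off forecasts are dominated under Brier score.

Result (1.3) persists if all interval reports must have their endpoints in order. The rival raises at most one lower forecast, and the window may be arbitrarily small. If that forecast belongs to a degenerate interval, first replace the purchase of $X$ in the book by the equivalent sale of $1-X$.

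**3.2 Proof of *Proposition* 2.** Assume (2.1), and let $C$ be the closure of the set of all undominated forecast sets. By propriety, $\Pi\subset C$. By continuity, a dominated point of $D^m$ has a neighborhood dominated by the same rival, so it lies outside $C$. This gives (2.2).

For the converse we use the following lemma, proved in the Appendix.

*Lemma 4*: Under the assumptions of *Proposition* 2, for each $x\in(0,1)^m\setminus\Pi$ there is a test $(c,x)$ in which every $c_i$ is nonzero.

Each point of $(0,1)^m\setminus C$ therefore lies in a window $(c,Q)$ with four properties: $c$ has full support, the endpoints lie in $L_0$, the closure of $Q$ misses $C$, and $(c,a)$ is a test for every $a\in Q$. Countably many such windows cover $(0,1)^m\setminus C$.

Build the schedule as before from these windows and these tests. Before each use of a window, also append quotes at both endpoints of every $Q_i$. The earlier arguments give strict propriety and continuity on $D$, and show that every point of $D^m\setminus C$ is dominated.

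Now let $x\in C$. Suppose that the holdings of $x$ and a rival $y$ first differ at a test from $(c,Q)$, and that the difference is its stake vector. For every $i$, the reports $x_i$ and $y_i$ are separated by a price in $Q_i$ but by neither endpoint of $Q_i$. So $x$ lies in the closure of $Q$, a contradiction. By *Lemma* 2, $x$ is strongly undominated. □

**3.3 Proof of *Proposition* 3.** For a strictly proper rule $g$ for an event $E$, put $t(r)=g(r,0)-g(r,1)$. Changing the report from $r$ to $r'\ne r$ has negative expected gain when $P(E)=r$, and positive expected gain when $P(E)=r'$. Consequently $t$ is strictly increasing, and
$$g(r,E)-g(r',E)=\big(t(r')-t(r)\big)(E-a) \tag{2}$$
for some $a$ between $r$ and $r'$. For a move from $x$ to $y$, write $\Delta_i=t_i(y_i)-t_i(x_i)$.

*Step 1: At least two of the $t_i$ have jumps dense in $(.3,.4)$.* Otherwise two of them, say $t_2$ and $t_3$, are continuous on open subintervals of $(.3,.4)$. Choose $x_2$ and $x_3$ in those subintervals, and choose a continuity point $x_1\in(0,.1)$ of $t_1$.

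By the intermediate value theorem, all three reports can be raised slightly with a common $\Delta>0$. The gain is $\Delta(1-\sum a_i)>0$ in every state. By (2) the score is continuous at $x$. So a whole neighborhood of IP-coherent₁ forecast sets is dominated, contrary to hypothesis.

Relabel so that $t_1$ and $t_2$ have dense jumps in $(.3,.4)$.

*Step 2: Dominating moves are balanced.* Let $x\in(.3,.4)^3$ with $\sum x_i>1$, and let $y$ dominate $x$. By (2), for each state $j$,
$$\Delta_j>\sum_i\Delta_ia_i\ge\sum_i\Delta_ix_i .$$
This is impossible if $\min_j\Delta_j\ge0$. Put $M_i=\max(-\Delta_i,0)$ and $M=\max_iM_i>0$. The displayed inequality gives $M<.4\sum M_i$, so every $M_i>M/2$. Thus all three reports are lowered, and $M_i\le2M_j$ for all $i,j$.

*Step 3: A first obstruction.* For a jump point $\beta$ of $t_i$, let $\theta_i(\beta)$ be the least positive number among $t_i(\beta+)-t_i(\beta)$ and $t_i(\beta+)-t_i(\beta-)$. If $x_i>\beta$ and $M_i<\theta_i(\beta)$, then $t_i(y_i)\ge t_i(\beta+)$. Hence
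$$M_i\le t_i(x_i)-t_i(\beta+). \tag{3}$$
Call an open box *blocked at $i$* if its $i$th side has a jump point $\beta$ of $t_i$ as its left endpoint, and every dominating move from the box has $M_i<\theta_i(\beta)$.

In $(.33,.34)$ choose a jump point $p_1$ of $t_1$ and a continuity point $p_2$ of $t_2$. Put $p_3=1-p_1-p_2$. Let $\rho_i(r)$ be the expected loss of report $r$ minus that of report $p_i$, under the probability $p$. By (2), $\rho_i$ increases strictly away from $p_i$ and tends to 0 at $p_i$.

If $y$ dominates $x$, then $\rho_2(y_2)\le\sum_i\rho_i(x_i)$. So as $x\to p$, we have $y_2\to p_2$ and $M_2\to0$, uniformly over dominating rivals. By Step 2, for small $\delta$ the box
$$(p_1,p_1+\delta)\times(p_2,p_2+\delta)\times(p_3+\delta/2,p_3+\delta)$$
is blocked at 1. Throughout this box, $\sum x_i>1+\delta/2$.

*Step 4: Refinement.* Suppose that a sub-box is blocked at $i$, with left endpoint $\beta$, where $\{i,j\}=\{1,2\}$. Fix $\varepsilon>0$ and a dense open set $U$.

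Replace side $j$ by an interval whose left endpoint is a jump point $\beta'$ of $t_j$. Replace side $i$ by an interval so near $\beta$ that, throughout it,
$$2\big(t_i(x_i)-t_i(\beta+)\big)<\min\{\varepsilon,\theta_j(\beta')\}.$$
Each new side can be chosen with its closure inside both $U$ and the old side. By (3) and Step 2, the new box is blocked at $j$, and every dominating move from it has $M<\varepsilon$.

For (3.1), note that a coherent rival must lower some report by at least $\delta/6$. Since the $t_i$ are strictly increasing, this forces $M\ge\varepsilon_0$ for a fixed $\varepsilon_0>0$. One refinement with $\varepsilon=\varepsilon_0$ gives the required open set.

For (3.2), take dense open sets $V_n$ with $\bigcap V_n\subset D$. Refine repeatedly, using $U=V_n$ and $\varepsilon=1/n$ at the $n$th step. The nested sides have common points $x_1,x_2\in D$. Choose $x_3\in D$ in the third side. A dominating move from $x$ would have $0<M<1/n$ for all $n$, so there is none. □

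## 4. One lexicographic score for coherence and elicitation

A *lexicographic score* is a finite or infinite sequence of real-valued scores, called tiers. Two values are compared at the first tier where they differ. The score is *additive* if each tier is a sum of called-off scores for individual lower forecasts. A rival $y\ne x$ dominates $x$ if its score is lexicographically smaller at each state in $\bigcup\{B_i:y_i\ne x_i\}$.

Following [19], a decision rule is applied *tier by tier*. At each tier it chooses among the reports that survived the preceding tiers. Each tier is assessed conditional on the event that not all of its terms are called off.

***Proposition 4***: Fix a family as in Section 2 and a countable dense set $N\subset(0,1)$. There is an additive lexicographic score, with countably many tiers, such that:

(*4.1*) For every $x\in[0,1]^I$, $x$ is undominated if and only if it is IP-coherent₁.

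(*4.2*) If none of the forecaster's lower previsions $p_i$ lies in $N$, then under either decision rule $p$ is the only report that survives all the tiers.

***Proposition 5***: Consider unconditional lower forecasts for the ten two-element subsets of a five-state space. Score each by a lexicographic rule that is strictly proper for all determinate probabilities. Under the sum of these scores, the undominated forecast sets are not exactly the IP-coherent₁ ones.

Thus the exception in (4.2) cannot be removed in general, even if only determinate forecasters are required to be candid.

**4.1 Proof of *Proposition* 4.** We reserve the values in $N$ as reports that carry out the trades of tests.

Given a test $(c,a)$, say that a report $r$ is *behind* $a_i$ if $c_i>0$ and $r\le a_i$, or if $c_i<0$ and $r>a_i$. If $x$ is behind all the prices of a 1-sided test, then $c$ is a book at $x$.

Conversely, let $x$ be IP-incoherent₁. Take a 1-sided book at $x$ with no sale at 0 and no purchase at 1. It remains a book on an open set of nearby prices that $x$ is strictly behind. By *Lemma* 1, $x$ is strictly behind the prices of some 1-sided test. This is an open condition on $x$, and $[0,1]^I$ is second countable. So countably many tests suffice for all IP-incoherent₁ forecast sets.

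Form a schedule in which each of these tests occurs infinitely often. Precede each occurrence by quotes at all its prices. Include also, for every coordinate, quotes at all rational prices in $(0,1)$.

Partition $N$ into dense sets $N_F$, indexed by the nonempty finite sets $F$ of positive integers. Put $F(r)=F$ for $r\in N_F$, and $F(r)=\emptyset$ for $r\notin N$. For quotes, keep the holdings (1). For a test, define instead
$$h_i^k(x)=\begin{cases}c_i^k&\text{if }k\in F(x_i)\text{ and }x_i\text{ is behind }a_i^k,\\0&\text{otherwise.}\end{cases}$$
The $k$th tier is $T_k(x)=-G(h^k(x),a^k)$. It is additive, and differences of holdings are again patterns.

*Proof of* (*4.1*): Let $x$ be IP-coherent₁ and $y\ne x$. Let $k$ be the first item where their holdings differ. If item $k$ were a test with $h^k(y)-h^k(x)=c^k$, then $y$ would be behind all its prices. The preceding quotes would put $x$ behind them too, contrary to coherence. So the difference loses in some state, and there $y$ has the lexicographically greater score.

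Let $x$ be IP-incoherent₁. It is behind the prices of a scheduled test $(c,a)$. Choose an occurrence $k$ of that test outside the finite set $\bigcup_{i\in J(c)}F(x_i)$.

For $i\in J(c)$, consider the reports that agree with $x_i$ on whether they exceed each price used for coordinate $i$ in the first $k$ items. They form a nondegenerate interval. Choose $y_i\in N_{F(x_i)\cup\{k\}}$ in that interval, and leave the other coordinates unchanged. The holdings of $x$ and $y$ agree before item $k$, and there $h^k(y)-h^k(x)=c^k$. So $y$ dominates $x$.

*Proof of* (*4.2*): We show by induction that $p$ survives each tier.

At a quote $(e_i,a)$, the two possible upper expected losses are $0$ and $a-p_i$. The holding of $p$ attains the smaller. It is also optimal for any $P$ that attains $p_i$, so $p$ survives under either decision rule. If $p_i\ne a$, reports with the other holding are eliminated.

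At a test $(c,a)$, the holding of $p$ is zero because no $p_i$ lies in $N$. Let $d$ be the holding of any surviving report $y$. If $d_i\ne0$, then $y_i$ is behind $a_i$. By the preceding quotes, $p_i$ is behind $a_i$ or equal to it.

Choose $P\in\mathcal P$ attaining $p_i$ at the one coordinate with $c_i>0$. If there is no such coordinate, choose any $P\in\mathcal P$. Then
$$P\big(G(d,a)\mid B(c)\big)=\sum_i d_i\,P\big(B_i\mid B(c)\big)\big(P(X_i\mid B_i)-a_i\big)\le0,$$
since every term is nonpositive. So every survivor has nonnegative expected loss under $P$, while the loss of $p$ is identically zero. Hence $p$ is both **E**-admissible and Γ-*Maximin* at this tier.

Finally, any $y\ne p$ is eliminated no later than a quote whose price lies strictly between some $y_i$ and $p_i$. □

**4.2 Proof of *Proposition* 5.** Suppose that every IP-incoherent₁ forecast set is dominated. We find an IP-coherent₁ forecast set that is dominated.

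Put $v_i(r)=g_i(r,0)$ and $t_i(r)=g_i(r,0)-g_i(r,1)$. For $r<r'$, strict propriety gives the lexicographic inequalities
$$r\,(t_i(r')-t_i(r))<v_i(r')-v_i(r)<r'\,(t_i(r')-t_i(r)).$$
So $t_i$ is strictly increasing, and expected loss increases strictly as the report moves away from the probability. Moreover, if $t_i(r)$ and $t_i(r')$ agree before some tier, then so do the scores. In that case (2) holds at that tier, with $a\in[r,r']$.

Let $k$ be the first tier at which some $t_i$ is nonconstant on $(0,1)$. Let $\tau_i$ be tier $k$ of $t_i$. Each $\tau_i$ is nondecreasing on $(0,1)$.

*Step 1: Perturbing one forecast.* Let $P$ have full support. Let $x_j=P(E_j)$ for $j\ne i$, and let $x_i=\beta\in(0,1)$, where $\eta=|\beta-P(E_i)|>0$.

This $x$ is IP-incoherent₁. To see this, give weight $1/3$ to the six other pairs that meet $E_i$, and weight $1/6$ to the three pairs disjoint from it. The weighted sum of these indicators is 1. So a probability satisfying the nine lower bounds satisfies them with equality, and therefore equals $P$.

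Let $y$ dominate $x$. Then $y$ has smaller $P$-expected loss. Hence $y_i$ lies strictly on the same side of $\beta$ as $P(E_i)$ does. Also, each $t_j(y_j)$ agrees with $t_j(x_j)$ before tier $k$. This could fail only for $y_j\in\{0,1\}$. But then the expected loss of $y_j$ would exceed its minimum at a tier before $k$, which is not so for any $x_j$.

Put $\Delta_j=\tau_j(y_j)-\tau_j(x_j)$. The gain at tier $k$ is
$$H=\sum_j\Delta_j(E_j-a_j)\ge0 .$$
Its $i$th term has expectation at most $\eta|\Delta_i|$, and the other terms have nonpositive expectations. Therefore
$$0\le P(H)\le\eta|\Delta_i|, \tag{4}$$
and each other term has expectation at least $-\eta|\Delta_i|$.

Any part of move $j$ beyond distance $\delta$ from $x_j$ costs at least $\delta$ per unit stake in expectation. Thus, for small $\delta$ and $j\ne i$,
$$|\Delta_j|\le\tau_j(x_j+\delta)-\tau_j(x_j-\delta)+\eta|\Delta_i|/\delta. \tag{5}$$
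Put $b=\min(\beta,1-\beta)$. Evaluating $H$ in a state unfavorable to the $i$th trade gives
$$b\,|\Delta_i|\le\sum_{j\ne i}|\Delta_j|. \tag{6}$$

Now fix $P^\circ$ of full support with $P^\circ(E_i)=\beta$, and let $P\to P^\circ$ from either side. By (5) and (6), for each small $\delta$ there is a report $r$ on each side of $\beta$ with
$$\frac b2\,|\tau_i(r)-\tau_i(\beta)|\le\sum_{j\ne i}\big[\tau_j(P^\circ(E_j)+2\delta)-\tau_j(P^\circ(E_j)-2\delta)\big]. \tag{7}$$

*Step 2: Regularity of tier $k$.* No two of the ten events are equal or complementary. So for $j\ne i$, $P^\circ(E_j)$ is a nonconstant affine function on the slice $\{P^\circ:P^\circ(E_i)=\beta\}$.

We can therefore choose $P^\circ$ in the slice so that each other $\tau_j$ is continuous at $P^\circ(E_j)$. Then (7) shows that $\tau_i$ is continuous at $\beta$. Hence all the $\tau_i$ are continuous on $(0,1)$.

Some $\tau_j$ is strictly increasing on an interval. Otherwise each is locally constant on a dense open set. For any $i$ and $\beta$ we could then choose $P^\circ$ and $\delta$ to make the right side of (7) zero. Every $\tau_i$ would be locally constant on all of $(0,1)$, and so constant, contrary to the choice of $k$.

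*Step 3: A linear relation.* For each $j$, the points near which $\tau_j$ is either constant or strictly increasing form a dense open set. Choose $P$ of full support so that every $P(E_j)$ is such a point, and so that the set $A$ of indices of the strictly increasing kind is nonempty.

Fix $i\in A$, and let $\beta\to P(E_i)$ in Step 1. Eventually $\Delta_i\ne0$. By (4), $H/|\Delta_i|\to0$ in every state. By (5), $\Delta_j/|\Delta_i|\to0$ for $j\notin A$. So the distance from $\sum_{j\in A}(\Delta_j/|\Delta_i|)E_j$ to the constant functions tends to zero, while its $i$th coefficient is $\pm1$. It follows that $\sum_{j\in A}c_jE_j$ is constant for some $c\ne0$.

*Step 4: A dominated coherent forecast set.* On signed measures $u$ of total mass zero, the linear forms $u(E_j)$ are nonzero and pairwise nonproportional. So the function $\sum_jc_j\min(0,u(E_j))$ has a kink, and is not identically zero. Choose $u$ where it is nonzero.

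Let $x$ be the lower envelope of $P$ and $P+\varepsilon u$, for small $\varepsilon>0$. Then $x$ is IP-coherent₁, and
$$\sum_{j\in A}c_j(E_j-x_j)=-\varepsilon\sum_{j\in A}c_j\min(0,u(E_j))$$
is a nonzero constant. Reverse the sign of $c$, if necessary, to make it positive.

For $j\in A$, $\tau_j$ is continuous and strictly increasing near $x_j$. So for small $\lambda>0$ there is a rival $y$ that changes only coordinates in $A$ and has $\Delta_j=\lambda c_j$. As $\lambda\to0$, its prices $a_j$ tend to $x_j$. For small $\lambda$, its gain at tier $k$ is therefore positive in every state, and the earlier tiers are unchanged. So $y$ dominates $x$. □

## 5. Summary

For each countable family of forecasts, the Williams–Walley criterion agrees with dominance under a sum of real-valued strictly proper scores, once a null set of forecast values is excluded. The separate terms of that sum elicit the lower previsions (*Proposition* 1). A single lexicographic score serves both purposes if, instead, countably many belief values are exempt from elicitation (*Proposition* 4). In general some exception is necessary (*Propositions* 3 and 5).

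These are existence results. The weights may decrease very rapidly, and the rules depend on the logical relations among the variables. *Proposition* 2 also limits their philosophical use. If continuity is required only at non-Liouville forecasts, then additivity, strict propriety and dominance do not force determinate probabilities. They do not single out Walley's theory either, since any closed class that contains the probabilities can be obtained.

We close with three questions.

1) *Propositions* 3 and 5 concern families of lower forecasts that are not closed under complements. Do the same limits hold when every event receives an interval, and the two endpoints may be scored jointly?

2) How quickly must the weights decrease? In particular, how large can the incentive to correct an error of a given size be, subject to (1.2) and (1.3)?

3) Does *Proposition* 4 extend to uncountable families, with a transfinite sequence of tiers?

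## Appendix

*Proof of Lemma 4.* All prices are $x$, so we write $G(c)$ for $G(c,x)$.

If the forecasts for the singletons do not sum to 1, the singletons support a book. Otherwise they define a probability that disagrees with some $x_j$, and then they support a book together with $E_j$. Within this collection, choose a minimal index set $J$ that supports a book. No single index supports one, because $x\in(0,1)^m$. So $J$ contains the index $i^*$ of a singleton $\{\omega^*\}$.

The books in $\mathbb R^J$ form a nonempty open convex cone $K$. By minimality, $K$ meets no coordinate hyperplane, so it lies in one open orthant. Its closure is $\{c:G(c)\ge0\}$.

The open convex cone $\{c\in\mathbb R^J:G(c)(\omega)>0\text{ for all }\omega\ne\omega^*\}$ contains both $K$ and $-e_{i^*}$. It therefore meets the hyperplane
$$W=\{c\in\mathbb R^J:G(c)(\omega^*)=0\}$$
in a nonempty relatively open set $O$.

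For a nonempty proper subset $J'\subset J$, the closed cone $\{d\in\mathbb R^{J'}:G(d)\ge0\}$ has empty interior, since an interior point would be a book. The projection from $W$ to $\mathbb R^{J'}$ is onto, because every coefficient in the equation of $W$ is nonzero. By avoiding finitely many nowhere dense sets, we can thus choose $c\in O$ with the following property: every restriction of $c$ to such a $J'$ loses, whatever signs are given to its coordinates. In particular, no coordinate of $c$ vanishes.

A pattern of $c$ with support $J$ that does not lose lies in the closure of $K$, as does $c$. It has the same signs as $c$, and so equals $c$. Hence there is $\mu>0$ such that $G(c)\ge\mu$ off $\omega^*$, and every pattern other than $0$ and $c$ has gain at most $-\mu$ somewhere. If $J=\{1,\dots,m\}$, any member of $K$ close enough to $c$ gives the required test.

Otherwise choose stakes $f_j$ for $j\notin J$, with signs such that
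$$\gamma_j=f_j(E_j(\omega^*)-x_j)>0 .$$
Let their sizes decrease so quickly that every nonzero pattern of $f$ loses. This is possible because the largest trade in a pattern loses in some state, and the smaller trades can be made too small to compensate.

Put $\gamma=\min_j\gamma_j$, and define $\kappa>0$ by
$$\kappa(1-x_{i^*})=\sum_j\gamma_j-\gamma/2 .$$
Scale $f$ down until $\sum|f_j|<\mu/4$ and $\kappa<\min(\mu/4,|c_{i^*}|)$. Let $c'=c-\kappa e_{i^*}$.

The vector $c'+f$ has full support. Its gain is $\gamma/2$ at $\omega^*$ and at least $\mu/2$ elsewhere, so it is a book. Write any other nonzero pattern as $d+f'$, where $d$ is a pattern of $c'$ and $f'$ is a pattern of $f$.

- If $d=0$, the pattern loses by the choice of $f$.
- If $d\notin\{0,c'\}$, its gain is at most $-\mu/2$ somewhere.
- If $d=c'$ and $f'\ne f$, its gain at $\omega^*$ is at most $-\gamma/2$.

So $(c'+f,x)$ is a test. □
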